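\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BC}{\operatorname{BC}}

\begin{document}

\title{Reciprocal Scaling of Autoregressive Memory and Mutual Information in the Rotated Toric Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The middle-cut mutual information of the Born distribution is a lower bound on the memory of an autoregressive neural quantum state, and has been proposed as a predictor of that memory. We determine both quantities, up to logarithms, for the $L\times L$ toric code in a one-parameter family of product bases. At every fixed non-Pauli angle the mutual information scales as $L^{1/2}$, while the memory needed for any fixed fidelity scales as $L^{3/2}$. As the angle varies, the two are inversely proportional: their product is the number of qubits, up to logarithms. Close to the $Y$ basis, mutual information $O(\log^2L)$ coexists with nearly extensive memory. The memory bound rests on a diffusive lower bound for the description length of a random free-fermion circuit.
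\end{abstract}

\maketitle

\textit{Introduction.}
An autoregressive neural quantum state (ARNN-NQS) generates a configuration one spin at a time \cite{sharir,hibat}, so its size depends on how much of the past it must retain. Lu, Bharadwaj, Rathore and Luo \cite{lu} call the retained variable the virtual bond. They bound its dimension from below by the classical mutual information (CMI) across the middle cut, observe matching exponents numerically, and propose the CMI as a design criterion. Their ground-state benchmark is the toric code, whose CMI in the $Z$ basis is $\Theta(L)$. Qian and Wang \cite{qian} have since strengthened the bound for exact representations, included phases, and shown by construction that it is tight for two stabilizer families.

It is known that memory can exceed mutual information \cite{shalizi}, and Ref.~\cite{qian} constructs a state whose memory far exceeds its entanglement entropy. Single-qubit rotations are also known to create long-range conditional correlations \cite{yang}. These results do not say how much memory a two-dimensional ground state needs outside the Pauli bases, or whether a basis with smaller CMI is a better one.

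Here we ask these questions for the benchmark of Ref.~\cite{lu}. We keep its state, ordering and cut, and rotate only the local basis. We prove upper and lower bounds on both the memory and the CMI that agree up to logarithms. Neither quantity obeys the area law, and the rotation moves them in opposite directions.

\textit{Autoregressive neural quantum states.}
Split a configuration of $n$ qubits at the middle cut, $\bm s=(a,b)$. Let $P$ be the Born distribution of the target, and let $\I=I_P(A\!:\!B)$ be its CMI. For two distributions write $\BC(P,Q)=\sum_{\bm s}\sqrt{P(\bm s)Q(\bm s)}$.

\begin{definition}[Virtual-Bond Memory]
For $0<F<1$, $M_F$ is the least $M$ for which there is a distribution
\begin{equation}
Q(a,b)=Q(a)\,Q(b\,|\,z(a)),\qquad \BC(P,Q)^2\ge F,
\end{equation}
where the function $z$ takes at most $2^M$ values.
\end{definition}

The function $z$ is the virtual bond of Ref.~\cite{lu}, and we do not restrict how it is computed. A recurrent network with $\gamma$ hidden coordinates of $k$ bits each needs $k\gamma\ge M_F$ to reach fidelity $F$. The quantum fidelity never exceeds $\BC^2$, so lower bounds on $M_F$ also hold for the full wavefunction.

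\textit{The rotated toric code.}
Let $L$ be even, and place $n=2L^2$ qubits on the edges of an $L\times L$ torus. The target is the uniform superposition of all bit strings that satisfy the plaquette constraints. Row $j$ consists of the \emph{row edges} $(i,j)$--$(i+1,j)$ and the \emph{rungs} $(i,j)$--$(i,j+1)$. As in Ref.~\cite{lu}, the qubits are generated row by row, so $a$ records the first $L/2$ rows.

For $0<\alpha<\pi/2$ we use the basis
\begin{equation}
\ket{s}_\alpha=\tfrac1{\sqrt2}\big(\ket0+(-1)^se^{i\alpha}\ket1\big)
\end{equation}
on row edges, and its Hadamard transform on rungs. Equivalently, every spin of Wen's plaquette model \cite{wen}, in its $XZZX$ form, is measured along $\cos\alpha\,X+\sin\alpha\,Y$. The endpoints are Pauli bases, with $\alpha=\pi/2$ the $Y$ basis. There the law of $b$ depends on $\I$ parities of $a$, so $M_F\le\I=O(L)$.

\textit{Memory and amplitude complexity.}
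Between the endpoints the exponents change. Below, $\widetilde\Theta$ hides powers of $\log L$.

\begin{theorem}[Exponents at Fixed Angle]\label{thm:fixed}
For every fixed $\alpha\in(0,\pi/2)$ and $F\in(0,1)$,
\begin{equation}
\I=\widetilde\Theta(L^{1/2}),\qquad M_F=\widetilde\Theta(L^{3/2}).
\end{equation}
\end{theorem}

This is a special case of a result that is uniform in the angle. Define
\begin{equation}
w=\sqrt L\,\tan\alpha,\qquad \sigma=\sqrt L\,\sin\alpha\cos\alpha .
\end{equation}
Since $1/\sigma=1/w+w/L$, large $\sigma$ means $1\ll w\ll L$.

\begin{theorem}[Reciprocal Scaling Law]\label{thm:main}
There are absolute constants $c,C>0$ and a function $\sigma_0(F)$ with the following properties.

(a) If $\sigma\ge\sigma_0(F)$, then
\begin{equation}
cF\,Lw\le M_F\le C\,Lw\ln^2L .
\end{equation}
A single recurrent model attains the upper bound at every cut, with fidelity $1-O(L^{-6})$.

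(b) If $\sigma\ge C\sqrt{\ln L}$, then
\begin{equation}
c\,\frac Lw\le \I\le C\,\frac Lw\ln^{3/2}L .
\end{equation}
When both conditions hold, $M_F\,\I=\widetilde\Theta(n)$.
\end{theorem}

The proof starts from the known free-fermion description of product measurements on the toric code \cite{bravyi,negari,eckstein}. In our bases the Majorana circuit is unitary, and the outcomes act as random signs on its gates (Appendix~\ref{app:circuit}). The prefix enters through a rotation of $2L$ modes. The modes diffuse over a distance $w$, so this rotation has about $Lw$ significant entries (Appendix~\ref{app:walk}). Storing them gives the upper bound on memory (Appendix~\ref{app:upper}).

Shou \textit{et al.} \cite{shou} used such a band structure to compress brickwork optical circuits with Haar-random gates, and asked for a matching diffusive lower bound. The main step here is a lower bound of that kind for our ensemble: the rotation has no description of $o(Lw)$ bits, even at a small constant relative error (Appendix~\ref{app:entropy}). Diffusion requires a current through the gates, and that current is correlated with their signs. Running the circuit backwards from a noisy copy of the rotation therefore reveals $\Omega(Lw)$ bits about the signs. Appendix~\ref{app:lower} shows that the suffix distribution resolves the rotation to this accuracy, so the virtual bond must hold as many bits.

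For the CMI we map a second moment to a Heisenberg ferromagnet, as Ref.~\cite{swann} does for noisy Majorana chains, and bound its partition function (Appendix~\ref{app:cmi}). Each of the roughly $L/w$ diffusion lengths around the ring contributes only polylogarithmically many bits.

\textit{Near the $Y$ basis.}
A vanishing tilt of the $Y$ basis has the largest effect. At $\cot\alpha=2\sigma_0(F)/\sqrt L$, Theorem~\ref{thm:main} gives $M_F=\Theta(n)$, so storing the entire prefix is optimal up to a constant factor. At $\cot\alpha=2C\sqrt{(\ln L)/L}$ it gives
\begin{equation}
\I=O(\log^2L),\qquad M_F=\Omega\big(n/\sqrt{\log L}\big).
\end{equation}
The entanglement and the spectral gap are the same at every angle.

\textit{Continuous virtual bonds.}
Reference~\cite{lu} also treats bonds $z\in\mathbb R^\gamma$ that lie in a ball of radius $\mathcal R$, on which $z\mapsto Q(\cdot|z)$ is $L_{\rm Lip}$-Lipschitz into $\ell_1$. Round $z$ to a net of radius $F/(4L_{\rm Lip})$. This moves $Q$ by at most $F/4$ in $\ell_1$, and hence moves $\sqrt Q$ by at most $\sqrt F/2$ in $\ell_2$. A model of fidelity $F$ therefore obeys
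\begin{equation}
\gamma\ge\frac{M_{F/4}}{\log_2(1+8\mathcal RL_{\rm Lip}/F)} .
\end{equation}
At fixed angle this is $\Omega(L^{3/2}/\log L)$ even when $\mathcal RL_{\rm Lip}$ grows polynomially.

\textit{Conclusion.}
The CMI remains a valid lower bound on memory, but for the toric code it can miss the exponent and rank bases in the wrong order. Throughout the range of Theorem~\ref{thm:main}, lowering the CMI by a power of $L$ raises the memory by the same power.

Our results concern the row ordering and the size of the stored state. The upper bound places no limit on the cost of the update rule, and the lower bound does not constrain a Transformer that caches the whole prefix. It remains open whether another ordering lowers the exponent $3/2$, and what the exponent is in bases where the Majorana circuit is not unitary.

\clearpage
\onecolumngrid
\appendix
\setcounter{secnumdepth}{2}
\begin{center}\textbf{Supplementary Material}\end{center}

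Put $N=2L$, $\rho=\cos^2\alpha$ and $\tau=\sin^2\alpha$. Then $w=\sigma/\rho$ and $L/w=\sigma/\tau$, so $w$, $L/w$ and $L$ are all large when $\sigma$ is. We assume throughout that $\sigma$ exceeds a large absolute constant. Unless another law is named, $\E$ and $\Pr$ refer to uniformly random bits $\bm s$. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the operator or Euclidean norm, and $\|\cdot\|_2$ is the Frobenius norm. Differences of sites in $\mathbb Z_N$ are taken in $(-L,L]$.

\section{Majorana circuit for the amplitudes}\label{app:circuit}

A bit string satisfies the plaquette constraints exactly when it is the domain-wall pattern of bits on the vertices, with twists $\nu_1,\nu_2\in\{0,1\}$ along and across the rows. There are $2^{L^2+1}$ such strings, and each arises twice. Regard the vertex bits of one row as $L$ auxiliary qubits. Set $\Gamma_e=X_i$ for the $i$th rung. Set $\Gamma_e=Z_iZ_{i+1}$ for the $i$th row edge, with an extra factor $(-1)^{\nu_1}$ when $i=L$.

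With $\vartheta_e=\alpha+\pi s_e$, the overlap with the basis vector on edge $e$ contributes the transfer operator $e^{-i\vartheta_e/2}e^{i\vartheta_e\Gamma_e/2}$, multiplied by $2^{-1/2}$ on row edges. Let $U_{\nu_1}$ be the product of the unitaries $e^{i\vartheta_e\Gamma_e/2}$, taken row by row with row edges before rungs. The sum over $\nu_2$ inserts $1+\bar X$, where $\bar X=\prod_iX_i$. The amplitude is therefore
\begin{equation}\label{eq:amp}
\psi(\bm s)=\chi(\bm s)\,2^{-(n+1)/2}\,\Tr\,\mathcal U(\bm s),\qquad
\chi(\bm s)=\prod_ee^{-i\vartheta_e/2},
\end{equation}
where $\mathcal U$ is $U_0\oplus U_1$ restricted to $\bar X=1$. It is a unitary of dimension $2^L$.

Up to a phase, the factor $\mathcal U_{\rm row}$ of one row is $\prod_e\Gamma_e^{s_e}$ placed between two fixed unitaries. Up to phases, these products run twice over $2^{2L-1}$ unitaries that form an orthogonal basis of the block-diagonal matrices. For block-diagonal $Y$, Parseval's identity gives
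\begin{equation}\label{eq:parseval}
\E\,|\Tr(\mathcal U_{\rm row}Y)|^2=2^{1-L}\|Y\|_2^2 .
\end{equation}
Taking $Y$ unitary shows that any $L-1$ rows are uniformly distributed under $P$. In particular, $a$ and $b$ are each uniform.

After a Jordan--Wigner transformation, each $\Gamma_e$ agrees on $\bar X=1$ with a bilinear $\pm i\xi_x\xi_{x+1}$ in Majorana operators $\xi_x$, $x\in\mathbb Z_N$. Let $\hat U_{\nu_1}$ be the Gaussian unitary built from these bilinears. Then
\begin{equation}\label{eq:sectors}
\psi=\tfrac12\sum_{\nu\in\{0,1\}^2}\psi_\nu,\qquad
\psi_\nu=\chi\,2^{-(n+1)/2}\,\Tr\big(\bar X^{\nu_2}\hat U_{\nu_1}\big).
\end{equation}
The unitary $\hat U_{\nu_1}$ rotates the Majorana operators by $O_{2L}\in SO(N)$, where
\begin{equation}
O_t=\varepsilon_tR_t\cdots\varepsilon_1R_1 .
\end{equation}
Layer $t$ consists of $L$ disjoint gates $(x,x+1)$, and the two pairings of the ring alternate. The fixed matrix $R_t$ rotates gate $(x,x+1)$ by $\varsigma_x\alpha$, with a fixed sign $\varsigma_x$. The diagonal matrix $\varepsilon_t$ equals $(-1)^{s_e}$ on both sites of the gate belonging to edge $e$, so it commutes with $R_t$. The prefix $a$ supplies layers $1,\dots,L$.

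A Gaussian unitary whose rotation $O\in SO(N)$ has angles $\theta_j$ has squared absolute trace $\prod_j4\cos^2(\theta_j/2)=\det(1+O)$. The operator $\bar X$ has rotation $-1$. Hence
\begin{equation}\label{eq:det}
P_\nu(\bm s):=|\psi_\nu(\bm s)|^2=2^{-n}\cdot\tfrac12\det\big(1+(-1)^{\nu_2}O_{2L}\big).
\end{equation}

We will often use the following \emph{sign property}. If $(x,x+1)$ is a gate of layer $t\pm1$, its two sites lie in different gates of layer $t$. The $L$ products $\varepsilon_t(x)\varepsilon_t(x+1)$ over these gates are thus uniform signs, and any $L-1$ of them are independent.

\section{Diffusion estimates}\label{app:walk}

Consider a walker that, in each layer, crosses its gate with probability $\tau$ and stays with probability $\rho$. Let $p_t(x,y)$ be the probability of going from $y$ to $x$ in $t$ layers. The sign property cancels the cross terms in each layer, so
\begin{equation}
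\E\,(O_t)_{xy}^2=p_t(x,y).
\end{equation}
The analogous identity for Haar gates appears in Ref.~\cite{shou}. The lemmas below apply to any block of consecutive layers.

\begin{lemma}[Band width]\label{lem:walk}
For $t\le2L$, the displacement $d$ of the walker satisfies $\E e^{|d|/w}\le C$. For each $K$ there is $c_K>0$ such that, once $\sigma$ is large enough depending on $K$,
\begin{equation}
p_t(x,y)\ge c_K/w\qquad\text{for } L/5\le t\le L,\quad |x-y|\le Kw .
\end{equation}
\end{lemma}

\begin{proof}
Unwrap the ring. Let $v_t(x)=+1$ if $x$ is the left site of its gate in layer $t+1$, and $v_t(x)=-1$ otherwise. Crossing moves the walker by $v$ and preserves $v$, while staying reverses $v$. Thus
\begin{equation}\label{eq:mart}
m_t(x)=x+\kappa\,v_t(x),\qquad \kappa=\tau/(2\rho)\le w/2,
\end{equation}
is a martingale along the walk. Its increments have size at most $1/\rho\le w$ and variance $\tau/\rho=w^2/L$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\E e^{\pm(m_t-m_0)/w}\le e^2$, and the first claim follows.

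For the second claim, measure $d$ in the initial direction and suppose $|d|<t$. Put $t_+=\lfloor(t+d)/2\rfloor$ and $t_-=t-1-t_+$. Let $j=1$ if $t+d$ is even, and $j=0$ otherwise. The stays cut a path into possibly empty runs of alternating direction. Distributing the crossings among these runs gives $\binom{t_+}{k+j}\binom{t_-}{k}$ paths with $2k+1+j$ stays and displacement $d$. So the probability of displacement $d$ is
\begin{equation}
\rho\,\Pr(Y_+-Y_-=j),\qquad Y_\pm\sim\mathrm{Bin}(t_\pm,\rho)\ \text{independent}.
\end{equation}
The difference $Y_+-Y_-$ has variance $(t-1)\rho\tau\asymp\sigma^2$, and its mean is within $K\sigma+1$ of $j$. Any sum $Y$ of independent Bernoulli variables, with mean $\mu$ and variance $s^2$, satisfies $|s\Pr(Y=k)-(2\pi)^{-1/2}e^{-(k-\mu)^2/2s^2}|\le C/s$ for all integers $k$ \cite{pitman}. Applying this to $Y_++(t_--Y_-)$ gives the lower bound $c_K\rho/\sigma=c_K/w$.
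\end{proof}

\begin{lemma}[Self-averaging]\label{lem:var}
For any real function $g$,
\begin{equation}
\Var\sum_{x,y}g(x,y)(O_t)_{xy}^2\le2\sum_{x,y}g(x,y)^2p_t(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_u$ be the walker's position after layer $u$. Put $g_u(x,y)=\E[g(x_t,y)\,|\,x_u=x]$ and $Y_u=\sum g_u(x,y)(O_u)_{xy}^2$. Then $Y_u-Y_{u-1}$ is the sum, over the gates of layer $u$, of
\begin{equation}
\pm2\sqrt{\rho\tau}\sum_y\nabla g_u(x,y)\,(O_{u-1})_{xy}(O_{u-1})_{x+1,y},\qquad
\nabla g_u(x,y)=g_u(x+1,y)-g_u(x,y).
\end{equation}
These terms vanish for $u=1$. By the sign property, all the others are centered and mutually orthogonal. The rows of $O_{u-1}$ are unit vectors, so by Cauchy--Schwarz the square of a term is at most
\begin{equation}
2\rho\tau\sum_y\nabla g_u(x,y)^2\big[(O_{u-1})_{xy}^2+(O_{u-1})_{x+1,y}^2\big].
\end{equation}
For each $y$, the expected summand is twice this gate's contribution to the variance of the martingale $g_u(x_u,y)$ started at $x_0=y$. Summing over gates gives $\Var Y_t\le2\sum_y\Var g(x_t,y)$.
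\end{proof}

From now on $T=\lfloor L/4\rfloor$, and $\sum_{t,x}$ runs over all gates $(x,x+1)$ of the layers $1\le t\le T$.

\begin{lemma}[Weight on the gates]\label{lem:off}
Let $\Lambda$ be a fixed diagonal unitary and $G_t=O_t\Lambda O_t^{\top}$. Then $\sum_{t,x}\E|(G_t)_{x,x+1}|^2\le CL^2/w$.
\end{lemma}

\begin{proof}
Put $\omega_t(x,y)=\E|(G_t)_{xy}|^2$. These weights sum to $N$ and vanish for $|x-y|>2t$, so nothing wraps around the ring for $t\le T$. Define
\begin{equation}
H_t=\sum_{0<y-x<L}h_t(x,y)\,\omega_t(x,y),\qquad h_t(x,y)=y-x-1+\kappa\,[2+v_t(y)-v_t(x)].
\end{equation}
Take two distinct gates of layer $t+1$. By the sign property, the four entries of $G_t$ that join them are orthogonal random variables. Their weights therefore evolve as for two independent walkers. The order of the walkers is preserved in this step, so by Eq.~\eqref{eq:mart} the contribution to $H$ is unchanged.

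For a pair that forms a gate of layer $t+1$, we have $h_t=0$ and $h_{t+1}=4\kappa$. Since $H_0=0$,
\begin{equation}
H_T=4\kappa\sum_{t,x}\omega_t(x,x+1).
\end{equation}
To bound $H_T$, set $\dot O_{xy}=(x-y)(O_T)_{xy}$. Then $(x-y)(G_T)_{xy}=(\dot O\Lambda O_T^\top-O_T\Lambda\dot O^\top)_{xy}$. By Lemma~\ref{lem:walk}, $\sum(x-y)^2\omega_T(x,y)\le4\E\|\dot O\|_2^2\le CLw^2$. Cauchy--Schwarz and $h_T\le|x-y|+2w$ now give $H_T\le CLw$. Finally, $4\kappa=2w^2/L$.
\end{proof}

\section{Incompressibility of the prefix rotation}\label{app:entropy}

\begin{theorem}[Description Length of the Random Circuit]\label{thm:entropy}
There is an absolute $c_0>0$ such that the following holds for each $\delta\in(0,1)$, once $\sigma$ is large enough depending on $\delta$. If a finite set $\mathcal N$ of real matrices satisfies
\begin{equation}
\Pr\Big(\min_{Y\in\mathcal N}\|O_L-Y\|_2^2\le c_0\delta L\Big)\ge\delta,
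\end{equation}
then $\ln|\mathcal N|\ge c_0\delta Lw$.
\end{theorem}

\begin{proof}
We construct a test on pairs $(a,X)$. A noisy copy $X$ of $O_L(a)$ usually passes it, while a matrix independent of $a$ passes with probability $e^{-\Omega(\delta Lw)}$.

\emph{The test.} Let $r=\lceil w\rceil$ and $f(d)=\max\{0,1-|d-r|/r\}$. Define
\begin{equation}
S_x(X)=\varsigma_x\sum_yf(x-y)X_{xy}X_{x+1,y},\qquad X_t=O_tO_L^{-1}X,
\end{equation}
\begin{equation}
\mathcal A=\sum_{t,x}S_x(X_t),\qquad \mathcal B=\sum_{t,x}S_x(X_t)^2 .
\end{equation}

\emph{An independent matrix.} Suppose $X$ is independent of $a$. The matrix $X_{t+1}$ depends only on $X$ and $\varepsilon_{t+2},\dots,\varepsilon_L$. For each gate of layer $t$,
\begin{equation}
S_x(X_t)=\varepsilon_{t+1}(x)\varepsilon_{t+1}(x+1)\,S_x(R_{t+1}^{-1}X_{t+1}).
\end{equation}
Separate one gate from the other $L-1$ by Cauchy--Schwarz, and use the sign property together with $\cosh u\le e^{u^2/2}$. For real $\lambda$, the conditional mean of $\exp\sum_x[\lambda S_x(X_t)-\lambda^2S_x(X_t)^2]$, given $X$ and $\varepsilon_{t+2},\dots,\varepsilon_L$, is then at most $1$. Iterating over $t$ gives $\E e^{\lambda\mathcal A-\lambda^2\mathcal B}\le1$. Hence, for $A_0,B_0>0$,
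\begin{equation}\label{eq:null}
\Pr(\mathcal A\ge A_0,\ \mathcal B\le B_0)\le e^{-A_0^2/4B_0}.
\end{equation}

\emph{The true rotation.} If the gate $(x,x+1)$ sends $(u,v)$ to $(u',v')$, direct expansion gives
\begin{equation}
v'^2-v^2=u^2-u'^2=\varsigma_x\tan\alpha\,(uv+u'v').
\end{equation}
Let $\phi(d)=\sum_{e<d}f(e)$, so that $0\le\phi\le r$, $\phi(0)=0$, and $\phi(d)=r$ for $d\ge2r$. Apply the identity to every column, weight it by $f(x-y)$, and sum over gates. The sum telescopes:
\begin{equation}\label{eq:current}
\Phi:=\sum_{x,y}\phi(x-y)(O_T)_{xy}^2=\tan\alpha\,\Big[\sum_{t,x}S_x(O_{t-1})+\sum_{t,x}S_x(O_t)\Big].
\end{equation}
This is a forward--backward decomposition in the spirit of Ref.~\cite{lyons}.

Lemma~\ref{lem:walk}, used for $2r\le x-y\le3r$, gives $\E\Phi\ge cLw$. Lemma~\ref{lem:var} gives $\Var\Phi\le2Nr^2$. The terms $S_x(O_{t-1})$ are bounded by $1$ and are orthogonal by the sign property, so their sum has second moment at most $L^2$. Since $w/\tan\alpha=\sqrt L$, Chebyshev's inequality yields an absolute $c_1>0$ with
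\begin{equation}\label{eq:signal}
\Pr\Big(\sum_{t,x}S_x(O_t)\ge2c_1L^{3/2}\Big)\ge1-C/L .
\end{equation}

The triangle $f$ is a translate of the normalized autocorrelation of an interval. On $\mathbb Z_N$ it therefore has an expansion $f(d)=\sum_k\hat f_ke^{ikd}$ with $\sum_k|\hat f_k|=1$. This gives $|S_x(O_t)|\le\sum_k|\hat f_k|\,|(O_t\Lambda_kO_t^\top)_{x,x+1}|$, where $\Lambda_k=\operatorname{diag}(e^{-iky})$. By convexity and Lemma~\ref{lem:off},
\begin{equation}\label{eq:square}
\sum_{t,x}\E\,S_x(O_t)^2\le CL^2/w .
\end{equation}

\emph{Adding noise.} Take $X=O_L+\Xi/\sqrt r$, where $\Xi$ has independent standard Gaussian entries. Given $a$, each $X_t-O_t$ is distributed as $\Xi/\sqrt r$. For fixed $a$ and $t$, the errors $S_x(X_t)-S_x(O_t)$ on different gates are independent and centered, with variance at most $2/r+2r/r^2=4/r$. Their total over all $t,x$ has root mean square at most $T\sqrt{4L/r}$.

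With Eqs.~\eqref{eq:signal} and \eqref{eq:square}, this gives $\Pr(\mathcal A<c_1L^{3/2})\le C/w$ and $\E\mathcal B\le C_1L^2/w$ for an absolute $C_1$. So for large $\sigma$ the event
\begin{equation}
\mathcal G=\big\{(a,X):\ \mathcal A\ge c_1L^{3/2},\ \ \mathcal B\le4C_1L^2/(\delta w)\big\}
\end{equation}
has probability at least $1-\delta/2$. If instead $X$ is independent of $a$, Eq.~\eqref{eq:null} bounds its probability by $e^{-4c_0\delta Lw}$, where $c_0=c_1^2/(64C_1)$.

\emph{Comparison.} Let $\mu_Y$ be the law of $Y+\Xi/\sqrt r$, and let $\mathcal G_a$ be the section of $\mathcal G$ at $a$. Since $\int(d\mu_O/d\mu_Y)^2d\mu_Y=e^{r\|O-Y\|_2^2}$, Cauchy--Schwarz gives
\begin{equation}
\mu_O(\mathcal G_a)\le e^{r\|O-Y\|_2^2/2}\,\mu_Y(\mathcal G_a)^{1/2}.
\end{equation}
Average this over the prefixes for which $O_L$ is close to $\mathcal N$. By Jensen's inequality and $r\le2w$,
\begin{equation}
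\frac\delta2\le e^{c_0\delta Lw}\Big(\sum_{Y\in\mathcal N}\E\,\mu_Y(\mathcal G_a)\Big)^{1/2}\le|\mathcal N|^{1/2}e^{-c_0\delta Lw}.
\end{equation}
Thus $\ln|\mathcal N|\ge2c_0\delta Lw-2\ln(2/\delta)$, which proves the theorem for large $\sigma$.
\end{proof}

\section{Proof of the memory lower bound}\label{app:lower}

\subsection{The suffix resolves the prefix rotation}

Fix a sector $\nu$. The product of the last $L$ layers can be written as $R_{2L}DVD'R_{L+1}$, where
\begin{equation}
D=\varepsilon_{2L}\varepsilon_{2L-1},\qquad D'=\varepsilon_{L+2}\varepsilon_{L+1},\qquad
V=R_{2L-1}(\varepsilon_{2L-2}R_{2L-2})\cdots(\varepsilon_{L+3}R_{L+3})R_{L+2}.
\end{equation}
For uniform bits these three matrices are independent, and $D,D'$ are uniform among diagonal sign matrices of determinant $1$. Up to row and column signs, $V$ is a circuit of $L-2$ layers, so Lemmas~\ref{lem:walk} and \ref{lem:var} apply to it.

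Put $\tilde O(a)=R_{L+1}O_L(a)R_{2L}$ and $W=(-1)^{\nu_2}VD'\tilde O(a)\in SO(N)$. Equation~\eqref{eq:det} becomes
\begin{equation}
2^nP_\nu=\tfrac12\det(1+DW)=\tfrac12\sum_{J\subseteq\mathbb Z_N}\det W_{JJ}\prod_{j\in J}D_j .
\end{equation}
The uniform mean of $\prod_{j\in J}D_j$ is $1$ for $J=\emptyset$ or $J=\mathbb Z_N$, and $0$ otherwise. Complementary principal minors of $W$ are equal. Hence $P_\nu$ is normalized, and $(a,V,D')$ has the same law under $P_\nu$ as for uniform bits. Moreover, given $(a,V,D')$, the $P_\nu$-mean of $\prod_{j\in J}D_j$ is $\det W_{JJ}$.

In particular, $D_j$ has conditional mean $W_{jj}$. The conditional covariance matrix is $\delta_{jk}-W_{jk}W_{kj}$, whose absolute row sums are at most $2$. For every real vector $u$,
\begin{equation}\label{eq:cov}
\Var_{P_\nu}\Big(\sum_ju_jD_j\ \Big|\ a,V,D'\Big)\le2\|u\|^2 .
\end{equation}

Define a seminorm on real matrices by $\|\Delta\|_*^2=\sum_{j,x}\E[V_{jx}^2]\,\Delta_{xj}^2$.

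\begin{lemma}[Distinguishability]\label{lem:dist}
Let $\|\Delta\|\le2$, and let $u$ be the diagonal of $VD'\Delta$. Then
\begin{equation}\label{eq:diag}
\Pr\big(\|u\|^2<\tfrac12\|\Delta\|_*^2\big)\le64/\|\Delta\|_*^2 .
\end{equation}
Moreover, for any prefixes $a,a'$,
\begin{equation}
\BC\big(P_\nu(\cdot|a),P_\nu(\cdot|a')\big)\le12/\|\tilde O(a)-\tilde O(a')\|_* .
\end{equation}
\end{lemma}

\begin{proof}
We have $u_j=\sum_xB_{jx}D'_x$ with $B_{jx}=V_{jx}\Delta_{xj}$. The absolute row and column sums of $B$ are at most $2$, so $\|B\|\le2$. The signs $D'_x$ are four-wise independent. Given $V$, the variable $\|u\|^2$ thus has mean $\|B\|_2^2$ and variance at most $2\|B^\top B\|_2^2\le8\|B\|_2^2$. In turn, $\|B\|_2^2$ has mean $\|\Delta\|_*^2$, and by Lemma~\ref{lem:var} its variance is at most $8\|\Delta\|_*^2$. Hence $\Var\|u\|^2\le16\|\Delta\|_*^2$, which gives Eq.~\eqref{eq:diag}.

Now take $\Delta=\tilde O(a)-\tilde O(a')$ and fix $V,D'$. Let $\pi,\pi'$ be the two conditional laws of $D$. The statistic $Y=\sum_ju_jD_j$ has means $\mu,\mu'$ with $|\mu-\mu'|=\|u\|^2$. By Cauchy--Schwarz and Eq.~\eqref{eq:cov},
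\begin{equation}
\|u\|^2\BC(\pi,\pi')=\Big|\sum_D\sqrt{\pi\pi'}\,[(Y-\mu')-(Y-\mu)]\Big|\le2\sqrt2\,\|u\| .
\end{equation}
Averaging over $V,D'$ bounds the coefficient in the lemma by $\min\{1,\ 64/\|\Delta\|_*^2+4/\|\Delta\|_*\}\le12/\|\Delta\|_*$.
\end{proof}

Call a prefix \emph{$(K,\eta)$-banded} if $\sum_{|x-y|>Kw}\tilde O(a)_{xy}^2\le\eta L$. This sum is at most the squared weight of $O_L$ beyond distance $Kw-2$. Lemma~\ref{lem:walk} and Markov's inequality give the first bound below. The second is the lower bound of Lemma~\ref{lem:walk} applied to $V$:
\begin{equation}\label{eq:band}
\Pr(a\text{ is not banded})\le Ce^{-K}/\eta,\qquad
\|\Delta\|_*^2\ge\frac{c_K}w\sum_{|x-y|\le Kw}\Delta_{xy}^2 .
\end{equation}

\subsection{From a virtual bond to a short description}

Let $Q$ have fidelity at least $F$ and a bond with at most $2^M$ values. Set $\delta=F/16$. By Eq.~\eqref{eq:sectors}, $\sqrt F\le\frac12\sum_\nu\BC(P_\nu,Q)$, so some sector has $\BC(P_\nu,Q)^2\ge4\delta$. In that sector put
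\begin{equation}
\beta(a)=\BC\big(P_\nu(\cdot|a),Q(\cdot|z(a))\big).
\end{equation}
Since $a$ is uniform under $P_\nu$, Cauchy--Schwarz gives $\E\beta^2\ge4\delta$. Hence $\Pr(\beta^2\ge2\delta)\ge2\delta$.

Take $\eta=c_0\delta/5$, and choose $K=K(\delta)$ so that the probability in Eq.~\eqref{eq:band} is at most $\delta$. Call $a$ \emph{good} if it is banded and $\beta(a)^2\ge2\delta$. Good prefixes have probability at least $\delta$.

For each value of $z$, select a maximal family $a_1,\dots,a_k$ of good prefixes with that value such that $\|\tilde O(a_i)-\tilde O(a_j)\|_*>12/\delta$ for $i\ne j$. The unit vectors $\sqrt{P_\nu(\cdot|a_i)}$ have pairwise inner products at most $\delta$, by Lemma~\ref{lem:dist}. Each has inner product at least $\sqrt{2\delta}$ with the unit vector $\sqrt{Q(\cdot|z)}$. The squared norm of their sum therefore lies between $2\delta k^2$ and $k+\delta k^2$, so $k\le1/\delta$.

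Let $\mathcal N$ consist of the matrices $O_L$ of all selected prefixes. Then $|\mathcal N|\le2^M/\delta$. By maximality and Eq.~\eqref{eq:band}, every good $a$ has a selected $a'$ with
\begin{equation}
\|O_L(a)-O_L(a')\|_2^2=\|\tilde O(a)-\tilde O(a')\|_2^2\le4\eta L+\frac{144\,w}{c_K\delta^2}\le c_0\delta L .
\end{equation}
The last step holds once $L/w\ge\sigma\ge\sigma_0(F)$. Theorem~\ref{thm:entropy} gives $M\ln2\ge c_0\delta Lw-\ln(1/\delta)$. This proves the lower bound in Theorem~\ref{thm:main}(a).

\section{A recurrent model that attains the bound}\label{app:upper}

For each $j<L$ we partition the prefixes of $j$ rows into cells. One exceptional cell contains the prefixes for which, for either $\nu_1$, the entries of $O_{2j}$ beyond distance $21w\ln L$ have squared weight above $L^{-10}$. By Lemma~\ref{lem:walk} it has probability $O(L^{-10})$.

Classify the other prefixes by rounding the remaining entries of both matrices to multiples of $L^{-7}$. Two prefixes in one class have $\|O-O'\|_2\le3L^{-5}$, so the $L$ rotation angles of $O^{-1}O'$ are at most $5L^{-5}$ in absolute value. A product of the gates $e^{i\vartheta\Gamma/2}$ is determined by its rotation up to sign. The two Gaussian unitaries therefore agree up to sign within $3L^{-4}$ in operator norm.

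Split each class into four cells according to these signs for $\nu_1=0,1$, relative to a fixed member. Within a non-exceptional cell, $\mathcal U$ then varies by at most $6L^{-4}$. There are $\exp O(Lw\ln^2L)$ cells.

Choose a representative of every cell, uniformly and independently. The model stores the bits of the current row and a representative $\hat a_j$ of the completed rows. It starts from the empty prefix. When row $j$ is complete, $\hat a_j$ becomes the representative of the cell containing $(\hat a_{j-1},\mathrm{row}_j)$. This takes $O(Lw\ln^2L)$ bits at every cut.

For uniform rows and random representatives, induction shows that $(\hat a_{j-1},\mathrm{row}_j)$ and $\hat a_j$ are both uniformly distributed. So an exceptional cell is visited with probability $O(L^{-9})$. Otherwise the errors add, because the row operators are unitary. Hence some fixed choice of representatives satisfies
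\begin{equation}
\E\,\big\|\mathcal U(\hat a_{L-1})-\mathcal U(\mathrm{row}_1,\dots,\mathrm{row}_{L-1})\big\|^2=O(L^{-6}).
\end{equation}
Define $\hat\psi(\bm s)=\chi(\bm s)2^{-(n+1)/2}\Tr\,\mathcal U(\hat a_{L-1},\mathrm{row}_L)$. By Eq.~\eqref{eq:parseval}, $\hat\psi$ is normalized and its first $L-1$ rows are uniform. The law of its last row depends only on $\hat a_{L-1}$, so the stored state is a virtual bond at every cut. The same equation gives $\|\psi-\hat\psi\|^2=O(L^{-6})$. This completes the proof of Theorem~\ref{thm:main}(a).

\section{CMI of the rotated toric code}\label{app:cmi}

Both marginals of $P$ are uniform. Hence $\I=D_{\rm KL}(P\|P_{\rm u})$, where $P_{\rm u}$ is the uniform distribution.

\subsection{Lower bound}

Take $\eta=1$ and an absolute $K$ for which the probability in Eq.~\eqref{eq:band} is at most $1/32$. Since $\|\tilde O\|_2^2=2L$, a banded prefix has $\|\tilde O(a)\|_*^2\ge c_KL/w=:2\mu$. In sector $\nu$, let $u$ be the diagonal of $W$ and define
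\begin{equation}
\mathcal E_\nu=\Big\{\|u\|^2\ge\mu,\ \ \sum_ju_jD_j\ge\tfrac12\|u\|^2\Big\},\qquad \mathcal E=\bigcup_\nu\mathcal E_\nu .
\end{equation}
Equations~\eqref{eq:cov} and \eqref{eq:diag} give $P_\nu(\mathcal E_\nu^c)\le1/32+40/\mu\le1/16$ for large $\sigma$. By Eq.~\eqref{eq:sectors} and the triangle inequality, $P(\mathcal E^c)^{1/2}\le1/2$.

Under $P_{\rm u}$, the law of $D$ is at most twice that of independent signs. Hoeffding's inequality gives $P_{\rm u}(\mathcal E)\le8e^{-\mu/8}$. By data processing,
\begin{equation}
\I\ge\tfrac34\log_2\frac1{P_{\rm u}(\mathcal E)}-1\ge cL/w .
\end{equation}

\subsection{Reduction to a ferromagnet}

Equation~\eqref{eq:sectors} gives $P\le\sum_\nu P_\nu$. Also, $O_{2L}$ and $-O_{2L}$ have the same law. By Jensen's inequality,
\begin{equation}\label{eq:renyi}
2^{\I}\le\E(2^nP)^2\le4\max_{\nu_1}\E\det(1+O_{2L})^2 .
\end{equation}
Write $\det(1+O)=\Tr(\wedge O)$, where $\wedge O$ acts on the exterior algebra with basis $e_J$, $J\subseteq\mathbb Z_N$. The average $\E(\wedge\varepsilon_t)^{\otimes2}$ commutes with $(\wedge R_t)^{\otimes2}$. It projects onto the vectors $e_J\otimes e_{J'}$ for which $J\triangle J'$ is a union of gates of layer $t$. Two consecutive layers leave only $J'=J$ and $J'=J^c$. Call the corresponding subspaces $\mathcal V_0$ and $\mathcal V_1$. Then $\E\det(1+O_{2L})^2$ is the trace of the product of the compressions of $(\wedge R_t)^{\otimes2}$ to $\mathcal V_0\oplus\mathcal V_1$.

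Identify $\mathcal V_0$ with $N$ spins $\frac12$. The block on $\mathcal V_0$ has the squared minors of $R_t$ as its entries, so it equals
\begin{equation}
\mathcal T_t=\prod_{(x,x+1)\in\text{layer }t}g_x,\qquad g_x=\rho+\tau\,\mathrm{SWAP}_{x,x+1}.
\end{equation}
The Hodge star on the second factor commutes with $(\wedge R_t)^{\otimes2}$ and exchanges the two subspaces. So the block on $\mathcal V_1$ is also $\mathcal T_t$, and the two off-diagonal blocks have equal rank.

That rank is at most one. The entry from $e_J\otimes e_J$ to $e_{J'}\otimes e_{J'^c}$ vanishes unless $J$ and $J'$ each contain exactly one site of every gate. In that case each gate contributes the product of the two entries in the column selected by $J$, and $J'$ affects only an overall sign that is independent of $J$.

Each compression is thus a contraction that differs from the contraction $\mathcal T_t\oplus\mathcal T_t$ by at most $2$ in trace norm. Replacing the $2L$ factors one at a time gives
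\begin{equation}\label{eq:replica}
\E\det(1+O_{2L})^2\le2Z+4L,\qquad Z=\Tr(\mathcal T_2\mathcal T_1)^L .
\end{equation}

\subsection{Bound on the partition function}

We cut the ring into segments and estimate each total-spin sector, as in Ref.~\cite{cgs}. The estimate within a segment adapts the proof of the detectability lemma in Ref.~\cite{aav}. Assume $\sigma\ge20\sqrt{\ln L}$ and put $\ell=\lfloor w/(20\sqrt{\ln L})\rfloor$. Then
\begin{equation}\label{eq:ell}
1\le\ell\le L,\qquad 1+2\rho\ell\le\frac{3\sigma}{20\sqrt{\ln L}} .
\end{equation}

\begin{lemma}[Staircases]\label{lem:stair}
The singular values $s_i$ of the staircase $g_{m-2}\cdots g_1g_0$ on $m\le\ell$ spins satisfy $\sum_is_i^L\le2\ell+2$.
\end{lemma}

\begin{proof}
Let $\Pi_{ij}=(1-\mathrm{SWAP}_{ij})/2$, so that $g_x=\mathrm{SWAP}_{x,x+1}(1-2\rho\Pi_{x,x+1})$. Moving the swaps to the left shows that the staircase has the same singular values as $(1-2\rho\Pi_{0,m-1})\cdots(1-2\rho\Pi_{01})$. This operator preserves total spin.

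Take a unit vector $v_0$ of total spin $m/2-k$. Set $v_j=(1-2\rho\Pi_{0j})v_{j-1}$, $y_j=\|\Pi_{0j}v_{j-1}\|$ and $v=v_{m-1}$. Then
\begin{equation}
1-\|v\|^2=4\rho\tau\sum_jy_j^2,\qquad \|\Pi_{0j}v\|\le y_j+\|v-v_{j-1}\|\le y_j+2\rho\sum_iy_i .
\end{equation}
The identity $(ij)=(0i)(0j)(0i)$ between transpositions gives $\|\Pi_{ij}v\|^2\le5(\|\Pi_{0i}v\|^2+\|\Pi_{0j}v\|^2)$. In this spin sector $\sum_{i<j}\Pi_{ij}=k(m-k+1)/2\ge km/4$. Therefore
\begin{equation}
\frac k{20}\|v\|^2\le\sum_j\|\Pi_{0j}v\|^2\le(1+2\rho\ell)^2\sum_jy_j^2 .
\end{equation}
It follows that $\|v\|^2\le1/(1+\zeta)$, where $\zeta=\rho\tau k/[5(1+2\rho\ell)^2]\le1$. By Eq.~\eqref{eq:ell} and $L\rho\tau=\sigma^2$, we get $\|v\|^L\le e^{-L\zeta/4}\le L^{-2k}$. The sector has dimension at most $(m+1)\binom mk\le(\ell+1)L^k$. Summing over $k$ proves the lemma.
\end{proof}

Let $h:\mathbb Z_N\to\mathbb Z$ have steps $\pm1$. Let $\mathcal T_h$ be the product of all $N$ gates $g_x$, with gates of lower height $h(x)$ acting first. Raising a local minimum by $2$ moves one factor from the right end of $\mathcal T_h$ to the left end, which preserves $\Tr\mathcal T_h^L$. Repeatedly raising a global minimum makes $h$ two-valued. Hence $Z=\Tr\mathcal T_h^L$ for every such $h$.

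Write $L$ as a sum of $\lceil L/\ell\rceil$ positive integers $\ell_i\le\ell$. For each $i$ in turn, let $h$ rise for $\ell_i$ steps and then fall for $\ell_i$ steps. The gates at local minima can be applied first, and those at local maxima last. They are contractions, so deleting them cannot decrease any singular value. What remains is a tensor product of $2\lceil L/\ell\rceil$ staircases or reflected staircases, each on at most $\ell$ spins.

Weyl's inequality $\sum_i|\lambda_i|^L\le\sum_is_i^L$ between eigenvalues and singular values, together with Lemma~\ref{lem:stair}, gives
\begin{equation}
Z\le(2\ell+2)^{2\lceil L/\ell\rceil}.
\end{equation}
Since $\ell\ge w/(40\sqrt{\ln L})$, Eqs.~\eqref{eq:renyi} and \eqref{eq:replica} yield $\I\le C(L/w)\ln^{3/2}L$. This completes the proof of Theorem~\ref{thm:main}(b). At fixed $\alpha$, both $w$ and $\sigma$ are proportional to $\sqrt L$, and Theorem~\ref{thm:fixed} follows.

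\end{document}
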